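# An Almost-Linear-Time Approximation Scheme for Directional Wireless Charger Placement with Fixed Angles and Arbitrary Charging Range

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the charger placement problem PLOT, $M$ directional chargers are positioned and oriented freely in the plane to maximize the expected charging utility at $N$ given points. Dai, Wang, Liu, Ma and Chen obtained approximation ratio $1-1/e-\epsilon$ in time $O(M\epsilon^{-4}N^4+M\epsilon^{-3}N^5)$. We give a deterministic algorithm with ratio $1-\epsilon$. On a real RAM it takes time $(N+M)^{1+o(1)}+2^{\mathrm{poly}(1/\epsilon,\,1/A_s,\,1/A_o)}$, where $A_s$ and $A_o$ are the charging and receiving angles. This bound is independent of the charging range, which may be infinite, of the constants in the power law, and of the utility threshold. The algorithm first saturates all dense regions with a small part of the budget. The remaining long-range power then has a short description, over which we optimize by dynamic programming. We also show that, under the Exponential Time Hypothesis, the running time must be exponential in some power of $1/\epsilon$ and in some power of $1/A_s$.**

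## I. Introduction

A directional wireless charger radiates into a sector, and a directional device collects power from a sector. The power delivered therefore depends on the distance between them and on both orientations. Power from different chargers adds up, but a device gains nothing beyond a threshold.

Dai et al. [1] formalized the resulting deployment problem as PLOT. The input consists of $N$ points at which devices appear with uniformly random orientation. The task is to position and orient $M$ chargers so as to maximize the expected utility. They reduced PLOT to submodular maximization and obtained ratio $1-1/e-\epsilon$ in time $O(M\epsilon^{-4}N^4+M\epsilon^{-3}N^5)$, with the hardware parameters treated as constants. To our knowledge, no better ratio for PLOT has been published.

We prove that ratio $1-\epsilon$ can be achieved deterministically, in the same charging model and with no extra chargers, in real-RAM time
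$$
(N+M)^{1+o(1)}+2^{\mathrm{poly}(1/\epsilon,\,1/A_s,\,1/A_o)}
$$
(Theorem 4.1). For fixed angles and accuracy, this improves both the ratio and the asymptotic running time of [1]. All other hardware parameters are unrestricted parts of the input.

Two difficulties arise. The first is that PLOT is not local. The usual approximation schemes for covering cut the plane into cells much wider than the range, and they need each cell to require few objects. Here the range may be infinite, and distant devices cannot be ignored. For example, take one omnidirectional charger with power $(1+d)^{-2}$ at distance $d$, and devices on a $\sqrt N\times\sqrt N$ unit grid. The best position delivers total power $\Theta(\log N)$, of which only a vanishing fraction goes to devices within distance $N^{o(1)}$. The second difficulty is that sectors have sharp boundaries. An arbitrarily small rotation can lose a large distant cluster, so orientations cannot simply be rounded.

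One property of the inverse-square law resolves both. Every distance scale contributes equally, so a square of side $R$ can be saturated with a number of chargers proportional to $R^2/\log R$. We saturate every square where this is very profitable, which uses only an $\epsilon$ fraction of the budget. The remaining points have density proportional to at most $1/\log R$ at scale $R$. For fixed angles and accuracy, $O(\log\log(N+M))$ orientations then describe all long-range interactions well enough. The power entering and leaving a quadtree square can therefore be stored in a dynamic program.

We complement the algorithm with lower bounds (Theorem 5.1). The running time cannot be polynomial in $1/\epsilon$ or in $1/A_s$ unless P = NP. Under the Exponential Time Hypothesis (ETH), it must be exponential in a power of each. We prove no such bound for $1/A_o$.

## II. Related Work

**Wireless charger placement problem.** The closest work is [1]. We take from it the model and the idea of sampling device orientations. Wang et al. [2] obtained ratio $1/2-\epsilon$ for heterogeneous chargers among obstacles. Area partitioning has been used for placement under radiation constraints [3]. Facilities whose signals add up also appear in the cooperative covering models of Berman, Drezner and Krass [4], who gave exact algorithms for two facilities and heuristics for more.

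**Geometric maximum coverage problem.** The shifting method of Hochbaum and Maass [5] underlies the near-linear-time schemes of Jin et al. [6] for placing copies of a fixed shape. Chaplick et al. [7] gave schemes based on local search. Bhore, Chan and Manurangsi [8] recently obtained ratio $1-1/e+\Omega(1)$ for many geometric families, a scheme exponential in the budget for bounded VC dimension, and a scheme for maximizing the volume of a union of fat objects. In these problems a single object either covers a point or misses it. The results do not address power accumulated from many distant sources.

**Hierarchical methods.** Dynamic programming on a shifted quadtree follows Arora [9], and the use of an odd number of diagonal shifts follows Chan [10]. We pass source summaries up the tree and fields down, as in the fast multipole method [11]. That method evaluates the field of known sources, whereas we must enumerate the summaries of unknown ones. Section IV-A is the new step that makes this enumeration affordable.

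## III. Problem Formulation

### A. Network Model and Charging Model

We are given a set $O$ of $N\ge1$ points in the plane and a budget $M\ge1$. The parameters are $\alpha,\beta,P_{th}>0$, a range $D\in(0,\infty]$, and angles $A_s,A_o\in(0,2\pi]$. A *strategy* $\sigma=\langle s,\theta\rangle$ consists of a position $s\in\mathbb R^2$ and an orientation $\theta$. A *placement* is a finite multiset of strategies.

Let $\vec r_\theta$ be the unit vector in direction $\theta$, and put $d=|o-s|$. The strategy $\sigma$ *covers* a device at $o$ with orientation $\phi$ if
$$
d\le D,\qquad (o-s)\cdot\vec r_\theta\ge d\cos\frac{A_s}2,\qquad (s-o)\cdot\vec r_\phi\ge d\cos\frac{A_o}2. \tag{1}
$$
It then delivers power $\alpha/(d+\beta)^2$, and otherwise it delivers none.

### B. Charging Utility Model

A device receiving total power $x$ has utility proportional to $\min\{1,x/P_{th}\}$. Capping each charger's contribution at $P_{th}$ does not change this value. We therefore define
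$$
g(d)=\min\Big\{1,\frac{\alpha}{P_{th}(d+\beta)^2}\Big\},\qquad w=g(0)\le 1 .
$$
Let $P_\sigma(o,\phi)=g(|o-s|)$ if (1) holds, and $P_\sigma(o,\phi)=0$ otherwise. The function $g$ is nonincreasing, and $g(td)\ge g(d)/t^2$ for $t\ge1$.

***Lemma* 3.1:** The unit of length can be chosen so that $D\ge1$, $g$ is $2w$-Lipschitz, and
$$
\frac{w}{(1+d)^2}\le g(d)\le\frac{4w}{(1+d)^2}\qquad(0\le d\le D). \tag{2}
$$

*Proof:* First rescale so that $\alpha/P_{th}=1$, and put $b=\max\{1,\beta\}$. Then $w=b^{-2}$, the function $g$ is $2b^{-3}$-Lipschitz, and
$$
(b+d)^{-2}\le g(d)\le\max\{b,d\}^{-2}.
$$
Now take $\min\{b,D\}$ as the unit. This gives $D\ge1$, the Lipschitz bound, and the lower bound in (2). If the unit is $b$, then $g(d)\le w/\max\{1,d\}^2$. Otherwise the new range is $1$, and $g(d)\le w$. The upper bound follows in both cases. ■

We use this unit until the end of Section IV.

### C. Problem Formulation

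Up to a constant normalizing factor, the objective of [1] is
$$
F(X)=\sum_{o\in O}\frac1{2\pi}\int_0^{2\pi}\min\Big\{1,\sum_{\sigma\in X}P_\sigma(o,\phi)\Big\}\,d\phi ,
$$
and PLOT is the problem
$$
\textbf{(P1)}\qquad\max\ F(X)\quad\text{s.t.}\quad |X|\le M .
$$
Let OPT be the supremum. Since $F$ is monotone, a solution can be padded to exactly $M$ chargers.

***Lemma* 3.2:** For every nonempty placement $X$ and integer $0\le m\le|X|$, some $Y\subseteq X$ of size $m$ satisfies $F(Y)\ge\frac m{|X|}F(X)$.

*Proof:* Choose $Y$ uniformly at random. If a device receives $x>0$ from $X$ and $y$ from $Y$, then $\min\{1,y\}\ge\frac yx\min\{1,x\}$ and $\mathbb E[y/x]=m/|X|$. Now sum and integrate. ■

Our algorithm runs on a real RAM with unit-cost elementary functions and roots of polynomials of bounded degree. The floor function is used only for grids and rounding. Logarithms are to base 2. In Section IV, all constants in $O(\cdot)$ are absolute.

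## IV. Solution

The algorithm has four steps. It saturates dense squares, discretizes long-range power on a quadtree, extracts candidate strategies in each leaf, and solves the resulting problem by dynamic programming.

Fix $\epsilon\in(0,1)$. Table I lists the parameters, where $c_0\ge1$ is a sufficiently large absolute constant.

TABLE I: Notations

| Symbol | Meaning |
|---|---|
| $n$ | $\max\{N+M,16\}$ |
| $k$ | $\lceil\max\{10/\epsilon,\ 2\pi/A_s,\ 2\pi/A_o\}\rceil$ |
| $q$ | Least power of two with $q\ge c_0k^5\log\lceil\log(q^2n)\rceil$ |
| $H,\ \Delta$ | $H=\lceil\log(q^2n)\rceil$ and $\Delta=2^H$ |
| $D^*$ | $\min\{D,\Delta\}$ |
| $\Lambda$ | A guess for OPT |
| $\lambda,\ L,\ \eta$ | $\lambda=k\Lambda/M$, $\ L=6000k^3\lambda$, $\ \eta=L(\log H)/q$ |

Note that $q=O(k^6\log\log n)$.

One charger at distance 1 from a point shows that $\mathrm{OPT}\ge w/(4k)$, and clearly $\mathrm{OPT}\le wNM$. We try all guesses $\Lambda=2^jw/(4k)\le2wNM$ with integer $j\ge0$. One of them is *correct*, meaning that $\mathrm{OPT}\le\Lambda\le2\,\mathrm{OPT}$. Every guess satisfies
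$$
L\ge\frac wM,\qquad M\eta\le\frac{6000}{c_0}\cdot\frac\Lambda k. \tag{3}
$$
Thus, for large $c_0$, an error of $O(\eta)$ per charger amounts to at most $\Lambda/k$ in total.

### A. Saturating Dense Squares

*1) The Cost of Saturation:* A placement *saturates* a region if every device in the region receives power at least 1, whatever its orientation.

***Lemma* 4.1:** Let $i\ge0$ be an integer with $2^i\le D$. An axis-parallel square of side $R=2^i$ can be saturated by an explicit placement of size at most
$$
\kappa_i=\frac{6000\,k^3\,4^i}{w\,(i+1)} .
$$

*Proof:* Take a square lattice of spacing $\sqrt{i+1}/(4k)$, restricted to the concentric square of side $3R$. It has at most $(12kR/\sqrt{i+1}+1)^2\le169k^2R^2/(i+1)$ points. At each of them, place $\lceil32/w\rceil\le33/w$ chargers in each of $k$ equally spaced orientations. This uses at most $\kappa_i$ chargers. Since $A_s\ge2\pi/k$, the $k$ sectors at a lattice point include all directions.

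Fix a device $(o,\phi)$ in the square, and let $t=2^j$ with $\lceil i/2\rceil\le j\le i$. Let $S_j$ be the closed axis-parallel square of side $t/(4k)$ centered at $o+\frac34t\,\vec r_\phi$. Its points have distance strictly between $t/2$ and $t$ from $o$. Their directions from $o$ are within $\arcsin\frac1{3k}\le A_o/2$ of $\phi$. Hence the squares $S_j$ are disjoint, lie in the receiving sector, and lie in the square of side $3R$.

Since $t^2\ge2^i\ge i+1$, the number of lattice points in $S_j$ is at least
$$
\Big\lfloor \frac t{\sqrt{i+1}}\Big\rfloor^2\ge\frac{t^2}{4(i+1)} .
$$
By (2), each supplies power at least $32/(1+t)^2\ge8/t^2$. So $S_j$ supplies at least $2/(i+1)$. There are at least $(i+1)/2$ values of $j$, which proves the lemma. ■

*2) Removing Dense Squares:* Consider the nested grids of half-open squares of side $2^i$, $1\le2^i\le D^*$, with a vertex at the origin. A square of side $2^i$ is *dense* if it contains more than $\lambda\kappa_i$ points of $O$. The maximal dense squares are disjoint.

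Let $T$ be the sum of their costs $\kappa_i$, and let $G$ be the union of their saturating placements, so that $|G|\le T$. Let $N_0$ be the number of points they contain, and let $O'$ be the set of all other points. Write $F'$ for the objective restricted to $O'$. For every placement $X$,
$$
F(G\cup X)\ \ge\ N_0+F'(X)\ \ge\ F(X). \tag{4}
$$
We *reject* the guess $\Lambda$ if $T>M/k$.

***Lemma* 4.2:** A correct guess is not rejected.

*Proof:* Suppose $T>0$. Then $F(G)\ge N_0>\lambda T$. By Lemma 3.2,
$$
\lambda M/k=\Lambda\ge\mathrm{OPT}\ge\min\{1,M/|G|\}\,F(G)>\lambda\min\{T,M\}.
$$
Hence $T<M/k$. ■

*3) Consequences of Sparsity:* Every grid square of side $2^i$, $1\le 2^i\le D^*$, contains at most $L4^i/(w(i+1))$ points of $O'$. It follows that every disk $Z$ of radius $\rho\in[1/2,4D^*]$ satisfies
$$
w\,|O'\cap Z|=O\big(L\rho^2/\log(4\rho)\big). \tag{5}
$$
Indeed, the largest power of two not exceeding $\min\{2\rho,D^*\}$ is at least $\max\{1,\rho/8\}$, so $Z$ meets $O(1)$ grid squares of that side.

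For a position $s$ and a region $Z$, define
$$
\Psi_s(Z)=\sum_{o\in O'\cap Z,\ |o-s|\le2D}\frac{w}{(1+|o-s|)^2}.
$$
The next lemma shows that little power is delivered near the boundary of any sector, away from its apex.

***Lemma* 4.3:** For every $s$, we have $\Psi_s(\mathbb R^2)=O(q\eta)$. Moreover, with $d=|o-s|$, we have $\Psi_s(Z)=O(\eta)$ when $Z$ is any of the following sets:

(a) the points with $d>\Delta/q$;

(b) for finite $D$, the points with $d\ge q/2$ and $|d-D|\le4D/q$;

(c) the points with $d\ge q/2$ whose direction from $s$ is within $8/q$ of a given direction.

*Proof:* For (a), the inequality $\Delta\ge q^2n$ and (3) bound the sum by
$$
\frac{Nwq^2}{\Delta^2}\le\frac{w}{q^2M}\le\frac L{q^2}.
$$
In the other claims we may therefore assume $d\le\Delta/q$, and hence $d\le2D^*$.

By (5), the points with $d\le1$ contribute $O(L)$, and those with $2^{j-1}<d\le2^j$ contribute $O(L/j)$. Summing over $1\le j\le H$ gives $\Psi_s(\mathbb R^2)=O(L\log H)=O(q\eta)$.

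For (b), if any point remains, then $q/4\le D\le\Delta$. Cover the annulus by $O(q)$ disks of radius $2D/q$. Since $d\ge D/2$ on the annulus, (5) shows that each disk contributes $O(L/q^2)$. The total is $O(L/q)$.

For (c), let $\rho=2^{j-1}q$ with $j\ge0$ and $\rho\le 2D^*$. The part of $Z$ with $\rho\le d<2\rho$ lies in a $2\rho\times32\rho/q$ rectangle. It is thus covered by $O(q)$ disks of radius $\rho/q=2^{j-1}$. By (5), it contributes $O(L/(q(j+1)))$. The sum over $0\le j\le H$ is $O(\eta)$. ■

The denominator $i+1$ in Lemma 4.1 is what produces $\log H$ here in place of $H$. Without it, $q$ would be of order $\log n$, and the dynamic program below would not run in polynomial time.

### B. Hierarchical Area Discretization

For each *shift* $t\in\{0,\dots,q\}$, translate the nested dyadic grids by $\frac{t\Delta}{q+1}(1,1)$. The *roots* are the translated squares of side $\Delta$ that meet $O'$. A node is split into four children if it meets $O'$ and its side exceeds $q^2$. The resulting forest has $O(NH)$ nodes. A leaf either has side $q^2$ or contains no point of $O'$.

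Divide every node into $q^2\times q^2$ equal *pixels*. Each pixel of an internal node is the union of four pixels of one child. Let $\Theta=\{2\pi j/q:0\le j<q\}$. Let $\hat\theta$ be the element of $\Theta$ nearest to $\theta$, with a fixed rule for ties.

***Definition* 4.1:** For $\sigma=\langle s,\theta\rangle$, $o\in O'$ and $\phi\in\Theta$, the *approximate power* $\widetilde P_\sigma(o,\phi)$ is defined by three cases.

1. If $s$ and $o$ lie in the same leaf, it equals $P_\sigma(o,\phi)$.
2. Suppose they lie in distinct sibling nodes of side $R$. Let $\hat s,\hat o$ be the centers of their pixels in these nodes. If $|\hat o-\hat s|\ge R/q$, it equals $P_{\langle\hat s,\hat\theta\rangle}(\hat o,\phi)$.
3. In all other cases it equals 0, and we say that the pair $(s,o)$ is *cut*.

Let $C_\sigma$ equal $P_\sigma$ on cut pairs and 0 elsewhere. For a function $f$ on $O'\times\Theta$ and a placement $X$, put
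$$
\|f\|=\frac1q\sum_{o\in O'}\sum_{\phi\in\Theta}|f(o,\phi)|,\qquad
\widetilde F(X)=\Big\|\min\Big\{1,\sum_{\sigma\in X}\widetilde P_\sigma\Big\}\Big\| .
$$

***Lemma* 4.4:** Let $\sigma$ be any strategy. For every shift, $\|P_\sigma-C_\sigma-\widetilde P_\sigma\|=O(\eta)$. The average of $\|C_\sigma\|$ over the shifts is also $O(\eta)$.

*Proof:* Only Case 2 contributes to the first norm. Put $d=|o-s|$ and $\hat d=|\hat o-\hat s|\ge R/q\ge q$. The vectors $o-s$ and $\hat o-\hat s$ differ by at most $\sqrt2R/q^2\le\sqrt2\hat d/q$. Hence $|d-\hat d|\le2\hat d/q$ and $d\ge q/2$, and the two directions differ by at most $2/q$.

If either power is nonzero, then $d,\hat d\le2D$, and both powers are $O(w/(1+d)^2)$ by (2). If both are nonzero, their ratio is $1+O(1/q)$. Such terms contribute $O(\Psi_s(\mathbb R^2)/q)=O(\eta)$.

If exactly one is nonzero, the rounding changes the truth value of a condition in (1).

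- *First condition.* Then $D$ lies between $d$ and $\hat d$, so $|d-D|\le4D/q$. Lemma 4.3(b) bounds the contribution by $O(\eta)$.
- *Second condition.* Then the direction of $o-s$ is within $(2+\pi)/q<8/q$ of one of $\theta\pm A_s/2$. Lemma 4.3(c) bounds the contribution by $O(\eta)$.
- *Third condition.* Then $\phi$ is within $2/q$ of one of two directions determined by $s$ and $o$. At most two elements of $\Theta$ qualify, so the contribution is $O(\Psi_s(\mathbb R^2)/q)=O(\eta)$.

We turn to $C_\sigma$. By Lemma 4.3(a), we need only consider $d\le\Delta/q$. Let $R_d\le\Delta$ be the least power of two that is at least $\max\{q^2,qd/2\}$.

Suppose $(s,o)$ is cut. Then either $s$ and $o$ lie in different squares of side $\Delta$, or they lie in siblings of side $R\ge q^2$ with $d<R/q+\sqrt2R/q^2<2R/q$. In the second case $R\ge R_d$. The grids are nested, so in both cases the grid of side $R_d$ separates $s$ from $o$.

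The number $\Delta/R_d$ is a power of two, and $q+1$ is odd. Modulo $R_d$, the shifts therefore run once through all multiples of $R_d/(q+1)$. The fraction of shifts separating $s$ from $o$ is thus at most
$$
2\Big(\frac d{R_d}+\frac1{q+1}\Big)\le\frac6q .
$$
The average contribution of these pairs is $O(\Psi_s(\mathbb R^2)/q)=O(\eta)$. ■

***Corollary* 4.1:** Let $|X|\le M$. Then $\widetilde F(X)\le F'(X)+\Lambda/k$ for every shift, and $\widetilde F(X)\ge F'(X)-\Lambda/k$ for some shift.

*Proof:* If a function on the circle has total variation $V$, its mean differs from its average on $\Theta$ by at most $V/q$. Each $P_\sigma(o,\cdot)$ is a multiple of the indicator of an arc, and $x\mapsto\min\{1,x\}$ is 1-Lipschitz. So the variations of the integrands in $F'(X)$ sum to at most $8\sum_{\langle s,\theta\rangle\in X}\Psi_s(\mathbb R^2)$. Replacing the integrals by averages on $\Theta$ therefore changes $F'(X)$ by $O(M\eta)$.

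Subtracting the functions $C_\sigma$ cannot increase the value. By Lemma 4.4, it lowers the value by $O(M\eta)$ on average over the shifts. Replacing each $P_\sigma-C_\sigma$ by $\widetilde P_\sigma$ changes the value by a further $O(M\eta)$. Now apply (3). ■

### C. Candidate Strategy Extraction

Inside a leaf, sector boundaries must be treated more carefully. We use two standard results.

**Fact 1** [12, Ch. 13]. Any $m$ real polynomials of bounded degree in a bounded number of variables have $m^{O(1)}$ realizable sign vectors. A point realizing each can be found in total time $m^{O(1)}$.

**Fact 2** [13]. Consider a set system on a finite set $U$. Suppose that its distinct intersections with any $Y\subseteq U$ can be listed in time bounded by a fixed polynomial in $|Y|$. Then, for $r\ge2$, a $(1/r)$-net of size $r^{O(1)}$ can be found deterministically in time $|U|r^{O(1)}$. Here a $(1/r)$-net is a subset of $U$ meeting every member of the system that has more than $|U|/r$ elements.

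***Lemma* 4.5:** For each leaf $Q$, one can compute in time $(1+|O'\cap Q|)q^{O(1)}$ a set $\Gamma_Q$ of $q^{O(1)}$ strategies positioned in $Q$ with the following property. For every $\sigma$ positioned in $Q$, some $\sigma'\in\Gamma_Q$ satisfies $\|\widetilde P_\sigma-\widetilde P_{\sigma'}\|=O(\eta)$.

*Proof:* Outside $Q$, the function $\widetilde P_\sigma$ depends only on $\hat\theta$ and on the pixel of $Q$ containing $s$. If $Q$ contains no point of $O'$, take all pixel centers with all orientations in $\Theta$. The error is then zero.

Otherwise $Q$ has side $q^2$. Covering it by unit squares of the unshifted grid gives $w|O'\cap Q|=O(Lq^4)$. Put $U=(O'\cap Q)\times\Theta$, and let $U_\sigma\subseteq U$ be the set covered by $\sigma$.

Represent $\sigma$ by $(s,\vec r_\theta)\in\mathbb R^4$, subject to $|\vec r_\theta|^2=1$. For a fixed device, (1) is determined by the signs of $O(1)$ polynomials of bounded degree. By Fact 1, applied to pairs of strategies, the symmetric differences $U_\sigma\triangle U_{\sigma'}$ satisfy the hypothesis of Fact 2. Compute a $q^{-5}$-net $Y$ for them.

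Divide $Q$ into subsquares of side $q^{-5}$, which refine its pixels. Call two strategies equivalent if they have the same subsquare, the same $\hat\theta$, and the same set $U_\sigma\cap Y$. These data are determined by the signs of $q^{O(1)}$ polynomials. By Fact 1, we can compute a set $\Gamma_Q$ with one representative from each class.

Equivalent strategies $\sigma,\sigma'$ have equal approximate power outside $Q$. The set $U_\sigma\triangle U_{\sigma'}$ misses $Y$, so it has at most $q^{-5}|U|$ elements. On each of these the powers differ by at most $w$. On the rest of $U$ they differ by at most $2\sqrt2\,wq^{-5}$, by Lemma 3.1. The error is therefore
$$
O(wq^{-5}|O'\cap Q|)=O(L/q)=O(\eta).\qquad■
$$

### D. Problem Reformulation and Solution

Put $\gamma=1/(6kH)$, so that
$$
(1+\gamma)^{3H}\le e^{1/(2k)}\le1+1/k. \tag{6}
$$
For $x>0$, let $[x]$ be the largest integer power of $1+\gamma$ not exceeding $x$, and let $[0]=0$. A placement is *regular* if it uses only strategies from the sets $\Gamma_Q$, and each nonzero multiplicity is at most $M$ and has the form $\lceil(1+\gamma)^j\rceil$ for an integer $j\ge0$.

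A regular placement $X$ determines two tables at every node $Q$. Both are indexed by a pixel and an element of $\Theta$. In formulas we identify a pixel with its center.

*1) Charger Tables:* At a leaf, $c_Q(p,\theta)=[m]$, where $m$ is the number of chargers in $p$ with rounded orientation $\theta$. At an internal node, if $p$ lies in the child $Q'$, set
$$
c_Q(p,\theta)=\Big[\sum_{p'\subset p}c_{Q'}(p',\theta)\Big]. \tag{7}
$$

*2) Field Tables:* At a root, $y_Q=0$. Let $Q'$ be a child of $Q$ with side $R$, and let its pixel $p'$ lie in the pixel $p$ of $Q$. Set
$$
y_{Q'}(p',\phi)=\Big[\,y_Q(p,\phi)+\sum_{Q'',\,p'',\,\theta}c_{Q''}(p'',\theta)\,P_{\langle p'',\theta\rangle}(p',\phi)\Big]. \tag{8}
$$
The sum runs over the three siblings $Q''$ of $Q'$, their pixels $p''$ with $|p''-p'|\ge R/q$, and all $\theta\in\Theta$.

*3) Budget and Objective:* Join the roots by a balanced binary tree. Label each root $Q$ with $[\sum_{p,\theta}c_Q(p,\theta)]$. Label each added node with $[z_1+z_2]$, where $z_1,z_2$ are the labels of its children. Let $z(X)$ be the top label. With $p(o)$ denoting the leaf pixel containing $o$, define
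$$
W(X)=\frac1q\sum_{\text{leaves }Q}\ \sum_{o\in O'\cap Q}\ \sum_{\phi\in\Theta}
\min\Big\{1,\ y_Q(p(o),\phi)+\sum_{\sigma\in X\text{ in }Q}P_\sigma(o,\phi)\Big\}.
$$
If $O'$ is empty, we take $X=\emptyset$ and $z(X)=W(X)=0$. With $M'=M-2\lfloor M/k\rfloor$, the reformulated problem is
$$
\textbf{(P2)}\qquad\max\ W(X)\quad\text{s.t.}\quad X\text{ regular},\ \ z(X)\le M'.
$$

***Lemma* 4.6:** Every regular placement $X$ satisfies
$$
(1+\gamma)^{-2H}|X|\le z(X)\le|X|,\qquad(1+\gamma)^{-2H}\widetilde F(X)\le W(X)\le\widetilde F(X).
$$

*Proof:* Two distinct leaves of the same root descend from a unique pair of distinct siblings. So without the brackets, the recurrences would give exactly $z(X)=|X|$ and $W(X)=\widetilde F(X)$.

All coefficients are nonnegative, and each bracket multiplies its argument by a factor between $(1+\gamma)^{-1}$ and 1. A charger's contribution passes through at most $H$ brackets in the charger tables. It then passes through at most $H$ more in the field tables, or at most $1+\lceil\log N\rceil\le H$ more in the labels. Finally, $\min\{1,ax\}\ge a\min\{1,x\}$ for $0\le a\le1$. ■

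***Lemma* 4.7:** Problem **P2** can be solved exactly in time $N\cdot2^{q^{O(1)}}$, with the solution given by its multiplicities.

*Proof:* A feasible $X$ has $|X|\le2M$, by Lemma 4.6 and (6). Its nonzero charger entries and labels therefore lie between $1$ and $2M$. By (2), every nonzero term of the sum in (8) is at least $w/(9\Delta^2)$. So the nonzero field entries lie between $[w/(9\Delta^2)]$ and $2Mw$.

We restrict all entries to zero and these ranges, which excludes no feasible solution. Each entry then has $O(H/\gamma)=O(kH^2)$ possible values, regardless of $w$. A table has $q^5$ entries and $\log(kH)\le q$, so there are $2^{q^{O(1)}}$ possible tables.

For a node $Q$ and tables $c,y$, let $V_Q(c,y)$ be the largest contribution to $W$ from the leaves below $Q$. The maximum is over regular placements in $Q$ with $c_Q=c$, where $y_Q$ is set to $y$ and all resulting tables must be in range. The value is $-\infty$ if there is no such placement.

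At a leaf, enumerate the $2^{q^{O(1)}}$ multiplicity vectors on $\Gamma_Q$ and evaluate each directly. At an internal node, enumerate the quadruples of children's charger tables that yield $c$ in (7). Such a quadruple, together with $y$, determines the children's field tables by (8). The four subproblems are then independent. Hence $V_Q(c,y)$ is the maximum, over these quadruples, of the sum of the four children's values.

At each root set $y=0$, and keep the best value for each label. At each added binary node, enumerate the pairs of children's labels and again keep the best value for each label. At the top, choose the best value among labels at most $M'$, and backtrack.

There are $O(NH)$ nodes and $H\le2^q$. Each point of $O'$ belongs to one leaf. The time bound follows. ■

### E. Theoretical Analysis

**Algorithm 1: Approximation Scheme for PLOT**

1. For each guess $\Lambda$, compute the maximal dense squares and $T,N_0,O'$. Reject the guess if $T>M/k$.
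2. For each remaining guess and each shift, build the forest and the sets $\Gamma_Q$. Solve **P2**, and give its solution $X$ the *score* $N_0+W(X)-\Lambda/k$.
3. For the guess and shift with the highest score, construct $G$ and output $G\cup X$.

***Theorem* 4.1:** For every instance of PLOT and every $\epsilon\in(0,1)$, Algorithm 1 deterministically outputs at most $M$ chargers with utility at least $(1-\epsilon)\mathrm{OPT}$. Its real-RAM running time is
$$
N\cdot2^{(k\log\log n)^{O(1)}}+O(M)\ \le\ n^{1+o(1)}+2^{k^{O(1)}},
$$
where $n=\max\{N+M,16\}$ and $k=\lceil\max\{10/\epsilon,2\pi/A_s,2\pi/A_o\}\rceil$. The bound is uniform in $\alpha,\beta,P_{th}$ and $D\in(0,\infty]$.

*Proof:* First, the output respects the budget. An accepted guess has $|G|\le\lfloor M/k\rfloor$. By Lemma 4.6 and (6), a feasible solution of **P2** has $|X|\le(1+1/k)M'$. Since $|X|$ is an integer, $|X|\le M'+\lfloor M/k\rfloor$. Thus $|G|+|X|\le M$.

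Second, every score is a lower bound on the true utility, whether or not the guess is correct. By (4), Corollary 4.1 and Lemma 4.6,
$$
F(G\cup X)\ge N_0+F'(X)\ge N_0+\widetilde F(X)-\frac\Lambda k\ge N_0+W(X)-\frac\Lambda k .
$$

Third, some score is close to OPT. Take a correct guess, which is accepted by Lemma 4.2. Some placement of size $M$ has utility at least $(1-1/k)\mathrm{OPT}$. Since $M'\ge(1-2/k)M$, Lemma 3.2 and (4) give a placement $X_1$ of size $M'$ with
$$
N_0+F'(X_1)\ge F(X_1)\ge(1-3/k)\,\mathrm{OPT}.
$$
By Corollary 4.1, choose a shift with $\widetilde F(X_1)\ge F'(X_1)-\Lambda/k$.

Delete the chargers outside the roots, whose approximate power is zero. Replace the others by their representatives from Lemma 4.5, and call the result $X_2$. By (3), this lowers $\widetilde F$ by at most $\Lambda/k$. Since $\Lambda\le2\,\mathrm{OPT}$,
$$
N_0+\widetilde F(X_2)\ge(1-7/k)\,\mathrm{OPT}.
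$$

Now lower each multiplicity $m\ge1$ to $\lceil[m]\rceil$, which lies between $m/(1+\gamma)$ and $m$. The resulting placement $X_3$ is regular, and $z(X_3)\le|X_3|\le M'$. By Lemma 4.6 and (6),
$$
W(X_3)\ge(1+\gamma)^{-2H-1}\widetilde F(X_2)\ge(1-1/k)\widetilde F(X_2).
$$
The score for this guess and shift is therefore at least
$$
\Big(1-\frac1k\Big)\Big(1-\frac7k\Big)\mathrm{OPT}-\frac2k\,\mathrm{OPT}\ \ge\ \Big(1-\frac{10}k\Big)\mathrm{OPT}\ \ge\ (1-\epsilon)\mathrm{OPT}.
$$

Finally, we bound the time. There are $O(\log(kn))=O(H)$ guesses and $q+1$ shifts. The dense squares and the forest are found by sorting the points at each level, in time $NH^{O(1)}$. The placement $G$ is written out only once. With Lemmas 4.5 and 4.7, the total is $N2^{q^{O(1)}}+O(M)$. This is at most $N2^{(k\log\log n)^C}+O(M)$ for an absolute constant $C$.

If $k\le(\log n)^{1/(2C)}$, the exponent is at most $\sqrt{\log n}\,(\log\log n)^C=o(\log n)$. Otherwise $\log n<k^{2C}$, and the whole bound is $2^{k^{O(1)}}$. ■

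In particular, for some absolute constant $c>0$, the time is $n^{1+o(1)}$ whenever $\epsilon,A_s,A_o\ge(\log n)^{-c}$. For fixed angles, ratio $1-o(1)$ is thus achievable in almost-linear time.

## V. Hardness Results

We now show that the dependence on $\epsilon$ and $A_s$ has the right form, up to the degree of the polynomial in the exponent. The statements concern the usual bit model, with input length $\ell$. ETH asserts that, for some $\delta>0$, 3SAT on $v$ variables cannot be solved in time $O(2^{\delta v})$.

Both parts adapt known covering reductions. Dumitrescu and Jiang [14] proved that maximum coverage by lines is APX-hard, and the device of copying vertices comes from Kratsch, Philip and Ray [15]. We include a proof because we need polynomial control of the angle.

***Theorem* 5.1:** There are constants $\epsilon_0,c>0$ such that the following hold, even for $A_o=2\pi$.

(a) For $A_s=2\pi$, PLOT has no $(1-\epsilon)$-approximation scheme with time $\mathrm{poly}(\ell,1/\epsilon)$ unless P = NP. Under ETH, it has none with time $2^{(1/\epsilon)^c}\mathrm{poly}(\ell)$.

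(b) PLOT has no $(1-\epsilon_0)$-approximation with time $\mathrm{poly}(\ell,1/A_s)$ unless P = NP. Under ETH, it has none with time $2^{(1/A_s)^c}\mathrm{poly}(\ell)$.

*Proof:* Take $A_o=2\pi$, $\beta=P_{th}=1$ and $\alpha=(D+1)^2$. Then $F$ counts the covered points.

For (a), it is NP-hard to decide whether $M$ disks of a given radius can cover $N$ given points [16]. An approximation with $\epsilon=1/(N+1)$ decides this question.

For (b), we use the following consequence of the PCP theorem and [17]. For some $\xi>0$, given a graph of maximum degree 3 and an integer $\tau$, it is NP-hard to distinguish vertex cover number at most $\tau$ from vertex cover number above $(1+\xi)\tau$. We may assume that the number $m$ of edges satisfies $1\le\tau\le m\le3\tau$, since other instances are trivial.

Put $b=\lceil4/\xi\rceil$. Replace each vertex by $b$ copies and each edge by a complete bipartite graph. Set $N=b^2m$ and $M=b\tau$. Assign distinct positive integers $x_v$ to the new vertices, and represent the edge $uv$ by the point $(x_u+x_v,\ x_ux_v)$. These points are distinct. The point of $uv$ lies on the line $\{(a_1,a_2):x_z^2-a_1x_z+a_2=0\}$ exactly when $z\in\{u,v\}$.

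For three edges with no common endpoint, the collinearity determinant is a polynomial of degree at most 3 in the variables $x_v$. It is not identically zero. If two of the edges meet, this follows from the description of the lines. If the edges are disjoint, substitute the pairs $(0,0),(0,1),(1,1)$.

Fix the variables one at a time, keeping all these polynomials and all differences $x_u-x_v$ nonzero. Each polynomial excludes at most three values at each step, so polynomially bounded integers suffice. Three points are now collinear only if their edges share an endpoint.

Let $D$ be a polynomially bounded integer exceeding the diameter of the point set, and let $A_s=1/(2D^2)$. A charging sector is convex and has area $1/4$. A nondegenerate lattice triangle has area at least $1/2$, so the input points in any sector are collinear. Conversely, one sector can cover all input points on any line. Hence a vertex cover of size $\tau$ gives $\mathrm{OPT}=N$.

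Suppose instead that every vertex cover has size above $(1+\xi)\tau$, and take any $M$ chargers. For each charger covering at least three points, mark the common endpoint of their edges. Let $f_v$ be the fraction of marked copies of the original vertex $v$, so that $\sum_vf_v\le\tau$.

Choose each original vertex independently with probability $f_v$, and add one endpoint of each uncovered edge. The result is a vertex cover, so taking expectations gives
$$
\sum_{uv}(1-f_u)(1-f_v)>\xi\tau .
$$
Thus more than $\xi\tau b^2$ new edges have no marked endpoint. Each charger covers at most two of their points, for a total of at most $2b\tau\le\xi\tau b^2/2$. At least $\xi\tau b^2/2\ge\xi N/6$ points remain uncovered. So $\epsilon_0=\xi/7$ distinguishes the two cases.

Both constructions give polynomial-time reductions from 3SAT, which proves the claims that assume P ≠ NP. For a formula with $v$ variables, the values of $1/\epsilon$ in (a) and $1/A_s$ in (b) are $O(v^a)$ for some constant $a$. Any positive $c<1/a$ then gives the claims under ETH. ■

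## VI. Discussion

**Reaching a required utility with few chargers.** Suppose utility $U>0$ is attainable with $M^*$ chargers. Call a budget *successful* if Algorithm 1 returns a score of at least $(1-\epsilon)U$. Every budget $M\ge M^*$ is successful. Doubling and bisection find a successful $M$ such that $M=1$ or $M-1$ is unsuccessful. This gives utility at least $(1-\epsilon)U$ with at most $M^*$ chargers.

**Limits of the result.** The constants in Theorem 4.1 are very large, and we make no claim about practical performance. For very narrow angles, the algorithm of [1] remains polynomial while ours does not. Theorem 5.1 shows that this is unavoidable for $A_s$ unless P = NP. Whether the dependence on $1/A_o$ can be made polynomial remains open. Finally, Lemma 4.1 uses the freedom to place chargers anywhere, including several at one position, as **P1** permits. The proof does not cover obstacles or prescribed sites.

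## VII. Conclusion

For fixed charging and receiving angles and fixed $\epsilon$, PLOT admits a deterministic $(1-\epsilon)$-approximation in almost-linear real-RAM time. This holds for every charging range, power level and threshold. The main step is to saturate dense regions with a logarithmic saving in cost, after which long-range power can be summarized in small tables. Under ETH, the exponential dependence on powers of $1/\epsilon$ and $1/A_s$ cannot be removed.

## References

[1] H. Dai, X. Wang, A. X. Liu, H. Ma, and G. Chen, "Optimizing wireless charger placement for directional charging," in *IEEE INFOCOM*, 2017.

[2] X. Wang *et al.*, "Heterogeneous wireless charger placement with obstacles," in *ICPP*, 2018.

[3] H. Dai, Y. Liu, A. X. Liu, L. Kong, G. Chen, and T. He, "Radiation constrained wireless charger placement," in *IEEE INFOCOM*, 2016.

[4] O. Berman, Z. Drezner, and D. Krass, "Cooperative cover location problems: The planar case," *IIE Transactions*, vol. 42, 2010.

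[5] D. S. Hochbaum and W. Maass, "Approximation schemes for covering and packing problems in image processing and VLSI," *Journal of the ACM*, vol. 32, 1985.

[6] K. Jin, J. Li, H. Wang, B. Zhang, and N. Zhang, "Linear time approximation schemes for geometric maximum coverage," arXiv:1702.01836, 2017.

[7] S. Chaplick, M. De, A. Ravsky, and J. Spoerhase, "Approximation schemes for geometric coverage problems," in *ESA*, 2018.

[8] S. Bhore, T. M. Chan, and P. Manurangsi, "Approximation algorithms for geometric maximum coverage," arXiv:2607.29160, 2026.

[9] S. Arora, "Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems," *Journal of the ACM*, vol. 45, 1998.

[10] T. M. Chan, "Approximate nearest neighbor queries revisited," *Discrete & Computational Geometry*, vol. 20, 1998.

[11] L. Greengard and V. Rokhlin, "A fast algorithm for particle simulations," *Journal of Computational Physics*, vol. 73, 1987.

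[12] S. Basu, R. Pollack, and M.-F. Roy, *Algorithms in Real Algebraic Geometry*, 2nd ed. Springer, 2006.

[13] H. Brönnimann, B. Chazelle, and J. Matoušek, "Product range spaces, sensitive sampling, and derandomization," *SIAM Journal on Computing*, vol. 28, 1999.

[14] A. Dumitrescu and M. Jiang, "On the approximability of covering points by lines and related problems," arXiv:1312.2549, 2013.

[15] S. Kratsch, G. Philip, and S. Ray, "Point line cover: The easy kernel is essentially tight," arXiv:1307.2521, 2013.

[16] N. Megiddo and K. J. Supowit, "On the complexity of some common geometric location problems," *SIAM Journal on Computing*, vol. 13, 1984.

[17] P. Alimonti and V. Kann, "Some APX-completeness results for cubic graphs," *Theoretical Computer Science*, vol. 237, 2000.
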